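\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,stmaryrd,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem*{problem*}{Problem}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\ip}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Small fixed costs, sharp error bounds,\\ and impulse control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns the three schemes for \emph{Hamilton-Jacobi-Bellman quasi-variational inequalities} compared by Azimzadeh and Forsyth: (i) \emph{direct control}, (ii) \emph{penalized}, and (iii) \emph{semi-Lagrangian}. We ask whether they converge uniformly in the fixed cost $C$ of an impulse. We consider translation-invariant dynamics in dimension at least two, bounded Lipschitz running rewards, and zero terminal payoff, with timestep and mesh width both equal to $h$. Up to constant factors, the worst-case errors are
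\[
 h^{1/2}+\min\Bigl\{1,\frac{h^2}{C}\Bigr\},\qquad
 h^{1/2}+\min\Bigl\{1,\frac{h^2}{C},\sqrt{\frac h\epsilon}\Bigr\},\qquad
 h^{1/2}+\frac{h}{(C+h)^{2/3}},
\]
where $1/(\epsilon h)$ is the penalty weight and $\epsilon\le1$. The orders of convergence uniform in $C$ are therefore $0$, $1/2$ (for fixed $\epsilon$), and $1/3$. If $\epsilon$ is proportional to $h$, as in the original experiments, scheme (ii) also has order $0$. The failures of (i) and (ii) require small proportional costs. For (iii), we also prove an error of order at least $\sqrt{\Delta t}$ on the optimal consumption problem with any proportional cost, provided that $C$ is small, the cap on consumption is large, and the Merton ratio exceeds one.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65M06, 65M15, 93E20

\section{Introduction}

Combined stochastic and impulse control leads to the \emph{Hamilton-Jacobi-Bellman quasi-variational inequality} (HJBQVI)
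\begin{equation}\label{eq:qvi}
 \max\Bigl(\sup_{w\in W}\{u_t+\cL^wu-\rho u+f^w\},\ \cM u-u\Bigr)=0,
\end{equation}
where $\cL^w$ generates a controlled diffusion and $\cM u(t,x)\coloneqq\sup_{z\in Z}\{u(t,x+\Gamma(z))+K(z)\}$. A fixed cost $C>0$ per impulse makes the equation well-posed. In applications, $C$ is often far smaller than any affordable timestep: the annuity example of \cite[\S6.3]{AF} has $C=10^{-6}$. A convergence theorem for fixed $C$ says little about such a computation, which suggests the following.

\begin{problem*}
Determine the error of a scheme for \eqref{eq:qvi} as a joint function of the mesh size $h$ and the fixed cost $C$.
\end{problem*}

We study the (i) \emph{direct control}, (ii) \emph{penalized}, and (iii) \emph{semi-Lagrangian} schemes of Azimzadeh and Forsyth \cite{AF}, the last of which goes back to \cite{CF}. In the experiments of \cite{AF}, schemes (i) and (ii) return almost the same values, and (ii) is recommended because its policy iteration cannot break down. Scheme (iii) is observed to converge sublinearly on an optimal consumption problem, where the ratio of successive changes falls to $1.26$ \cite[\S6.2.3]{AF}. No cause is given.

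Convergence of schemes of types (ii) and (iii) is proven in \cite{ABL}. Error bounds for monotone schemes for stationary HJBQVIs appear in \cite{BMZ}, and bounds for the penalized differential equation in \cite{RZ20}. In these works the impulse cost is held fixed. The limit of zero cost is treated in \cite{RZ19}, which bounds the penalization error for a given finite-dimensional switching system. Switching systems with interpolation between meshes are shown to converge, for a fixed positive cost, in \cite{RF}. We know of no earlier lower bound for schemes (i)--(iii) that tracks $C$.

Two mechanisms drive our lower bounds. First, an impulse that lands between nodes is evaluated by linear interpolation, which replaces the landing point by a random nearby node. The discrete controller can thus buy a variance of order $h^2$ at the price $C$. Scheme (i) allows any number of such purchases in a timestep, while scheme (ii) limits their rate. The resulting numerical diffusion is related to the familiar $h^2/\Delta t$ error of semi-Lagrangian methods (see, e.g., \cite{DJ}), but here the controller decides how often to interpolate.

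Second, scheme (iii) makes the controller choose, at each timestep, between an impulse and the stochastic control. An impulse forfeits one timestep of gains from the latter, which adds a term of order $\Delta t$ to the fixed cost. Value functions are known to be very sensitive to small fixed costs \cite{Bau,Oks}, and the exponent $1/3$ occurs in this way for switching systems \cite{BJ}.

Our findings are as follows. The first three concern the class of problems defined in \S\ref{sec:setting}: translation-invariant dynamics in dimension at least two, bounded Lipschitz rewards, zero terminal payoff, and $\Delta t=h$.
\begin{itemize}
\item The direct control scheme does not converge uniformly in $C$. The same holds for the penalized scheme with the parameter used in \cite{AF}. Both failures occur even for smooth, uniformly parabolic problems, but not if the proportional costs are bounded away from zero.
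\item With a penalty weight of order $1/h$, the penalized scheme converges uniformly in $C$, with exact order $1/2$.
\item The exact uniform order of the semi-Lagrangian scheme is $1/3$.
\item On the optimal consumption problem with Merton ratio above one, the semi-Lagrangian error is at least $c\sqrt{\Delta t}-c'(\sqrt C+1/w_{\max})$, where $w_{\max}$ is the cap on consumption.
\end{itemize}
The lower bounds carry over to every larger class of problems. The matching upper bounds use Krylov's mollification method \cite{Kry,BJ}. They also use the interpretation of a penalty as a restriction of interventions to Poisson times (see \cite{DW} and the discussion in \cite{RZ20}).

The problems and schemes are defined in \S\ref{sec:setting}, and \S\ref{sec:tools} collects the estimates needed for the upper bounds. Schemes (i) and (ii) are treated in \S\ref{sec:direct} (Theorem~\ref{thm:direct}) and scheme (iii) in \S\ref{sec:sl} (Theorem~\ref{thm:sl}). Optimal consumption is the subject of \S\ref{sec:cons}.

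\section{The problems and the schemes}\label{sec:setting}

\subsection{Assumptions}

Fix integers $d,m\ge2$. We work on $\mathbb R^d$ with horizon $1$, no discounting, and zero terminal payoff. The \emph{data} $(W,\mu,\sigma,p,q,G,\lambda)$, which do not include $C$, satisfy:
\begin{enumerate}[label=(H\arabic*),start=0]
\item $W$ is finite and $\cL^w=\hat\cL+\langle\mu(w),D_x\rangle$, where $\hat\cL\coloneqq\frac12\sum_j\sigma_j^2\partial_j^2$, $\mu(w)\in[-1,1]^d$, and $\sigma=\operatorname{diag}(\sigma_j)$ with $0\le\sigma_j\le1$.
\item $f^w(x)=p(x)+q(w)$, where $|p|,|q|\le1$ and $|p(x)-p(x')|\le\sum_j|x_j-x'_j|$.
\item $Z=[0,\infty)^m$, $\Gamma(z)=Gz$, and $K(z)=-C-\langle\lambda,z\rangle$, where $G\in[-1,1]^{d\times m}$ and $\lambda\in[0,\infty)^m$.
\item There is a $w_0\in W$ with $\mu(w_0)=0$ and $q(w_0)=0$.
\end{enumerate}
This class is modelled on the exchange rate problem of \cite[\S6.1]{AF}. Impulses of either sign are obtained by giving $G$ opposite columns. In examples, unspecified entries of the data are zero.

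A \emph{combined control} $\theta$ on $[t,1]$ consists of a progressively measurable $W$-valued process $(w_s)$ and almost surely finitely many impulses $z_j\in Z$, chosen at stopping times $\tau_j\in[t,1]$. With $\fW$ a standard Brownian motion, the state is
\[
 X_s\coloneqq\bar X_s+G\sum_{\tau_j\le s}z_j,\qquad
 \bar X_s\coloneqq x+\int_t^s\mu(w_r)\,dr+\sigma(\fW_s-\fW_t).
\]
For $C\ge0$ and $t\le1$, let
\[
 J_C(\theta)\coloneqq\bE\Bigl[\int_t^1f^{w_s}(X_s)\,ds-\sum_j\bigl(C+\langle\lambda,z_j\rangle\bigr)\Bigr],\qquad
 u_C(t,x)\coloneqq\sup_\theta J_C(\theta).
\]
Equation \eqref{eq:qvi} is the dynamic programming equation for $u_C$. We work with $u_C$ directly, so no viscosity theory is needed.

\subsection{Schemes}

Let $C>0$, $h\coloneqq1/N$, and $t^n\coloneqq nh$. The spatial grid is $h\mathbb Z^d$, and $Z_h\coloneqq\{0,h,2h,\ldots\}^m$. We obtain $\hat\cL_h$ and $\cL_h(w)$ from three-point second differences and upwind first differences. Writing $v\ip{x}$ for multilinear interpolation, let
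\begin{align*}
 \cM_hv(x)&\coloneqq\sup_{z\in Z_h}\{v\ip{x+Gz}-C-\langle\lambda,z\rangle\},\\
 \cG_hv(x)&\coloneqq\max_{w\in W}\{v\ip{x+h\mu(w)}+hq(w)\},\\
 R^nv&\coloneqq(v^{n+1}-v^n)/h+\max_{w\in W}\{\cL_h(w)v^n+f^w\}.
\end{align*}
Each scheme starts from $v^N=0$. The first two can be written together as
\begin{equation}\label{eq:pen}
 \max\bigl(R^nv,\ \cM_hv^n-v^n+\epsilon hR^nv\bigr)=0.
\end{equation}
For $\epsilon=0$ this is the direct control scheme \cite[\S5.1]{AF}, whose scaling factor does not affect the solution. For $\epsilon>0$ it is equivalent to the penalized scheme $R^nv+(\cM_hv^n-v^n)^+/(\epsilon h)=0$ of \cite[\S5.2]{AF}. The experiments there use $\epsilon=Dh$ with $D=10^{-2}$. The semi-Lagrangian scheme \cite[\S5.3]{AF}, with $\mu$ and $q$ as the controlled terms, is
\begin{equation}\label{eq:sl}
 \hat\cL_hv^n+p+\frac{\max(\cG_hv^{n+1},\cM_hv^{n+1})-v^n}{h}=0.
\end{equation}
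A sequence of bounded grid functions is a \emph{subsolution} (resp.\ \emph{supersolution}) if it makes the left-hand side nonnegative (resp.\ nonpositive).

\begin{lem}\label{lem:comp}
Each scheme has a unique bounded solution $v$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item A subsolution lies below a supersolution if it does so at $n=N$.
\item The solution of \eqref{eq:pen} is nonincreasing in $\epsilon$.
\item $|v^n-v^{n+1}|\le2h$, and changing $p$ by at most $e$ changes $v^n$ by at most $(1-t^n)e$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:comp}. It does not use the Lipschitz bound on $p$, and it remains valid if the interpolation weights are replaced by arbitrary probability vectors.

Let $E_\epsilon(h,C)$ and $E_{\mathrm{SL}}(h,C)$ be the worst-case errors of \eqref{eq:pen} and \eqref{eq:sl}. Each is the supremum of $|v^n(x)-u_C(t^n,x)|$ over all nodes $x$, all $0\le n\le N$, and all data satisfying (H0)--(H3).

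Until \S\ref{sec:cons}, the constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d$ and $m$, and $h$ is below a threshold depending only on $d$ and $m$. We write $\|y\|$ for the distance from $y\in\mathbb R$ to $\mathbb Z$. Ordinary numerical diffusion gives a first lower bound.

\begin{lem}\label{lem:base}
$E_\epsilon(h,C)\gtrsim h^{1/2}$ and $E_{\mathrm{SL}}(h,C)\gtrsim h^{1/2}$.
\end{lem}

\begin{proof}
Take $W=\{0,1\}$, $\mu(w)=w(1,-1/2)$, and $p=\|y\|$, where $y\coloneqq x_1/2+x_2$. The dynamics preserve $y$, so $u_C(0,0)=0$.

Keeping only the control $w=1$ and no impulses in either scheme gives
\[
 v^0(0)\ge h\sum_{n=1}^{N-1}\bE\|hS_n\|
\]
for a random walk $(S_n)$ started at zero. For \eqref{eq:sl}, its steps are $\pm1/2$ with equal probability. For \eqref{eq:pen}, they have the law of $\Pi_1/2-\Pi_2$, where $\Pi_1,\Pi_2$ are independent Poisson processes of rates $1$ and $1/2$, stopped at an independent standard exponential time. Both laws are centered, have finite positive variance, and do not depend on $h$. By the central limit theorem, $\bP(\sqrt h\le|hS_n|\le2\sqrt h)\gtrsim1$ for $N/2\le n<N$. The claim follows.
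\end{proof}

\section{Sampling and smoothing}\label{sec:tools}

\subsection{Sampling a control}

Any control can be imitated by one that intervenes only at Poisson times, at a loss independent of $C$. The reason is that Poisson arrivals see time averages \cite{Wol}.

Given $\theta$ on $[t,1]$ with $t\ge0$, let $\zeta_s\coloneqq\sum_{\tau_j<s}z_j$. Take an independent Poisson clock of rate $1/\ell$, where $0<\ell\le1$. The control $\tilde\theta$ uses the same process $(w_s)$. When the clock rings at time $s$, it raises its own cumulative impulse to $h\lfloor\zeta_s/h\rfloor$, rounded componentwise. If this requires no change, it does not intervene. Its impulses lie in $Z_h$, and conditionally on the clock it is an ordinary combined control. The expectation in $J_C(\tilde\theta)$ includes the clock.

\begin{lem}\label{lem:sample}
For $C,\Delta\ge0$, we have $J_{C+\Delta}(\tilde\theta)\ge J_C(\theta)-\Delta/\ell-O(\sqrt\ell+h)$.
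\end{lem}

\begin{proof}
The control $\tilde\theta$ makes no more impulses than $\theta$ and pays no more in proportional costs. It makes at most $1/\ell$ impulses on average. It remains to compare the rewards due to $p$.

The last ring before time $s$ has density $\ell^{-1}e^{-(s-r)/\ell}$ at $r\in(t,s)$, and there is no ring with probability $e^{-(s-t)/\ell}$. If the last ring is at $r$, the state $\tilde X_s$ of $\tilde\theta$ is within $|\bar X_s-\bar X_r|+O(h)$ of $\bar X_r+G\zeta_r$. The latter equals $X_r$ for all but finitely many $r$. Since $\bE|\bar X_s-\bar X_r|\lesssim\sqrt{s-r}$,
\begin{align*}
 \bE\int_t^1p(\tilde X_s)\,ds
 &\ge\int_t^1\!\!\int_t^s\frac{e^{-(s-r)/\ell}}{\ell}\,\bE p(X_r)\,dr\,ds-O(\sqrt\ell+h)\\
 &=\int_t^1\bigl(1-e^{-(1-r)/\ell}\bigr)\bE p(X_r)\,dr-O(\sqrt\ell+h).
\end{align*}
Dropping the exponential changes the last integral by at most $\ell$.
\end{proof}

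\begin{cor}\label{cor:sens}
For $C\ge0$ and $\Delta>0$, we have $0\le u_C-u_{C+\Delta}\lesssim\Delta(C+\Delta)^{-2/3}$ on $[0,1]\times\mathbb R^d$.
\end{cor}

\begin{proof}
For $\Delta\le1$, take $\ell=\Delta^{2/3}$ in Lemma~\ref{lem:sample} and let $h\to0$ to get $u_0-u_\Delta\lesssim\Delta^{1/3}$. For $\Delta>1$ this bound follows from $|u_C|\le2$. As a supremum of affine functions, $C\mapsto u_C$ is convex. Hence $u_C-u_{C+\Delta}\le\frac{\Delta}{C+\Delta}(u_0-u_{C+\Delta})$.
\end{proof}

\begin{cor}\label{cor:verify}
Let $e\ge0$, and let $\phi$ be smooth and bounded, with bounded derivatives, on $[0,1]\times\mathbb R^d$. Suppose that $\phi(1,\cdot)\ge-e$ and that, for all $w\in W$ and $z\in Z_h$,
\begin{equation}\label{eq:verify}
 \phi_t+\cL^w\phi+f^w+h^{-1}\bigl(\phi(t,x+Gz)-C-\langle\lambda,z\rangle-\phi\bigr)^+\le e.
\end{equation}
Then $u_C\le\phi+2e+O(\sqrt h)$.
\end{cor}

\begin{proof}
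Form $\tilde\theta$ with $\ell=h$. The impulse it would make at a ring is predictable, and rings have intensity $1/h$. It\^o's formula, compensation of the jumps, and \eqref{eq:verify} give
\[
 \bE\phi(1,\tilde X_1)-\phi(t,x)+J_C(\tilde\theta)\le e.
\]
Apply Lemma~\ref{lem:sample} with $\Delta=0$ and take the supremum over $\theta$.
\end{proof}

\subsection{Smoothing}

Fix a smooth probability density $\varrho$ with compact support in $(1,2)\times(-1,1)^d$. Let $U$ be a bounded function on $[-2,1]\times\mathbb R^d$ with Lipschitz constant $O(1)$. For $\sqrt h\le\eta\le1$ and $0\le t\le1+h$, put
\begin{equation}\label{eq:moll}
 \phi(t,x)\coloneqq\int U(t-\eta s,x-\eta x')\varrho(s,x')\,ds\,dx'.
\end{equation}
Then $|\phi-U|\lesssim\eta$ for $t\le1$, and the derivatives of $\phi$ of order $1\le j\le4$ are $O(\eta^{1-j})$. Taylor's theorem gives two consequences:
\begin{enumerate}[label=(S\arabic*)]
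\item The error in interpolating $\phi(t,\cdot)$ is at most $c_0h^2/\eta$, where $c_0=c_0(d,m)$.
\item The forward time difference, $\hat\cL_h\phi$, $\cL_h(w)\phi$, and $h^{-1}(\phi(t+h,\cdot)\ip{x+h\mu(w)}-\phi(t,x))$ approximate the corresponding derivatives with error $O(h/\eta+h^2/\eta^3)=O(\eta)$.
\end{enumerate}
We smooth first the exact solution and then the numerical one.

\begin{lem}\label{lem:exact}
Let $C\ge0$ and $\sqrt h\le\eta\le1$. There are grid functions $\phi^n$ with $|\phi^n-u_C(t^n,\cdot)|\lesssim\eta$ and
\[
 R^n\phi\lesssim\eta,\qquad
 \hat\cL_h\phi^n+p+\frac{\cG_h\phi^{n+1}-\phi^n}{h}\lesssim\eta,\qquad
 \cM_h\phi^n\le\phi^n+\frac{c_0h^2}{\eta}.
\]
\end{lem}

\begin{proof}
Using the same control from two initial points shows that $u_C(t,\cdot)$ is $(1-t)$-Lipschitz. Truncating a control, or extending it without impulses, gives $|u_C(t,x)-u_C(t',x)|\le2|t-t'|$. We may therefore take $U=u_C$ in \eqref{eq:moll}.

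Dynamic programming gives $u_C\ge\cM u_C$. For a constant control $w$ with no impulses, it also gives
\[
 u_C(t,x)\ge\bE\Bigl[\int_t^{t'}f^w(X_s)\,ds+u_C(t',X_{t'})\Bigr].
\]
Convolve both inequalities and let $t'\downarrow t$. This yields $\phi\ge\cM\phi$ and $\phi_t+\cL^w\phi+f^w\lesssim\eta$. Now apply (S1) and (S2).
\end{proof}

\begin{lem}\label{lem:num}
There is a constant $c_1=c_1(d,m)\ge1$ such that, on the grid:
\begin{enumerate}[label=(\roman*)]
\item the solution of \eqref{eq:pen} with $0\le\epsilon\le1$ satisfies $v\ge u_C-O(\sqrt h)$;
\item the solution of \eqref{eq:sl} satisfies $v\ge u_{C+c_1h}-O(\sqrt h)$.
\end{enumerate}
\end{lem}

\begin{proof}
Run the scheme back to $t=-2$. For each $x\in\mathbb R^d$, let $U(t^n,x)$ be the value at $x$ of the solution on the shifted grid $x+h\mathbb Z^d$, and interpolate linearly in $t$. Shifting the grid amounts to shifting $p$, so $U$ has Lipschitz constant $O(1)$ by Lemma~\ref{lem:comp}(iii).

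Fixing the controls in the scheme gives an affine inequality whose coefficients, apart from the term $p$, do not depend on $n$ or $x$. Such an inequality holds for $U$ at all $t\le1-h$, by taking convex combinations. Define $\phi$ by \eqref{eq:moll} with $\eta=\sqrt h$. Then $\phi$ satisfies the same inequality on $[0,1]\times\mathbb R^d$ up to $O(\eta)$, and $|\phi(1,\cdot)|\lesssim\eta$.

(i) By Lemma~\ref{lem:comp}(ii), we may take $\epsilon=1$. For all $w\in W$, $z\in Z_h$, and $\psi\in\{0,1\}$,
\[
 \frac{\phi(t+h,x)-\phi}{h}+\cL_h(w)\phi+f^w+\frac\psi h\bigl(\phi(t,\cdot)\ip{x+Gz}-C-\langle\lambda,z\rangle-\phi\bigr)\lesssim\eta.
\]
By (S1) and (S2), inequality \eqref{eq:verify} holds with $e\lesssim\sqrt h$. Corollary~\ref{cor:verify} gives the claim.

(ii) By (S2), the two branches of \eqref{eq:sl} give $\phi_t+\cL^w\phi+f^w\lesssim\eta$ and
\[
 \hat\cL\phi+p+h^{-1}\bigl(\phi(t+h,\cdot)\ip{x+Gz}-C-\langle\lambda,z\rangle-\phi\bigr)\lesssim\eta.
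\]
The first derivatives of $\phi$ are $O(1)$, so for a suitable $c_1$,
\[
 |\phi_t+\langle\mu(w),D_x\phi\rangle+q(w)|+h^{-1}\bigl|\phi(t+h,\cdot)\ip{x+Gz}-\phi(t,x+Gz)\bigr|\le c_1.
\]
Thus \eqref{eq:verify} holds with $e\lesssim\sqrt h$ and with $C+c_1h$ in place of $C$. Apply Corollary~\ref{cor:verify} again.
\end{proof}

\section{The direct control and penalized schemes}\label{sec:direct}

\subsection{Impulses that profit from interpolation}

Let $0<\omega<1$ and $y\coloneqq\omega x_1+x_2$. Consider the data
\begin{equation}\label{eq:lottery}
 p=\|y\|,\qquad Gz=(z_1-z_2)(1,-\omega),\qquad \mu=0,\quad\sigma=0,\quad q=0,\quad\lambda=0.
\end{equation}
One may think of transfers between two accounts whose total value is $y$. Impulses preserve $y$ and are useless, so $u_C=(1-t)\|y\|$ for every $C$. On the grid, however, the interpolation weights of an impulse define a random change $h\xi$ of $y$. We need only the following property, for some $0<a\le1/2$: \emph{at each node, some impulse satisfies}
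\begin{equation}\label{eq:xi}
 \bE\xi=0,\qquad|\xi|\le1/a,\qquad\bP(\xi\ge a)\ge a,\qquad\bP(\xi\le-a)\ge a.
\end{equation}
Below, $h/\epsilon$ is read as $\infty$ when $\epsilon=0$.

\begin{prop}\label{prop:lottery}
Suppose \eqref{eq:lottery} and \eqref{eq:xi}, and let
\[
 r\coloneqq\frac{a^3}{16}\min\Bigl\{1,\frac{h^2}{C},\sqrt{\frac h\epsilon}\Bigr\}.
\]
If $r\ge h$, the solution of \eqref{eq:pen} satisfies $v^0(0)-u_C(0,0)\ge r/8$.
\end{prop}

\begin{proof}
Let $s_n\coloneqq(1/2-t^n)^+$ and
\[
 \underline v^n\coloneqq(1-t^n)\|y\|+\frac{\bigl((s_nr-\|y\|)^+\bigr)^2}{2r}.
\]
Since $\underline v^N=0$ and $\underline v^0(0)=r/8$, it suffices to show that $\underline v$ is a subsolution. The quantity $R^n\underline v$ is the forward time difference of the second term. It is at least $-r/2$ everywhere. It vanishes where $\|y\|\ge s_nr$, so the subsolution inequality holds at those nodes.

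At any other node, we may assume by periodicity and symmetry that $0\le y<s_nr$. Then $|y+h\xi|\le r/2+r/a<1/2$. On $[-1/2,1/2]$, the function $\underline v^n$ equals
\[
 F(y')\coloneqq\frac{|y'|}{2}+
 \begin{cases}
 (y'^2+s_n^2r^2)/(2r)&\text{if }|y'|\le s_nr,\\
 s_n|y'|&\text{otherwise.}
 \end{cases}
\]
Both summands are convex. Let $\tilde F$ be $F$ minus its right tangent line at $y$. This function is nonnegative, and it is nonincreasing to the left of $y$.

If $y\ge ah/2$, the quadratic piece gives $\tilde F(y-ah/2)\ge a^2h^2/(8r)$. If $y<ah/2$, the kink of $|y'|/2$ gives $\tilde F(y-ah)\ge ah/2\ge a^2h^2/(8r)$. In both cases $\tilde F\ge a^2h^2/(8r)$ at and to the left of $y-ah$. By \eqref{eq:xi} and the choice of $r$,
\[
 \bE F(y+h\xi)-F(y)=\bE\tilde F(y+h\xi)\ge\frac{a^3h^2}{8r}\ge C+\frac{\epsilon hr}{2}.
\]
Hence $\cM_h\underline v^n-\underline v^n+\epsilon hR^n\underline v\ge0$ at this node.
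\end{proof}

\begin{rem}[Other discretizations of the impulse]\label{rem:irrational}
For rational $\omega$, one could avoid interpolation by allowing only impulses that land on nodes. For irrational $\omega$, this escape is closed. Take any sets of impulses and any nonnegative interpolation weights that reproduce affine functions. Suppose that at each node some impulse changes $x_1$ by at least $h$ and uses only nodes within $Lh$ of the starting node in each coordinate.

Then $\bE\xi=0$, $|\xi|\le2L$, and the starting node is left with probability at least $1/L$. Whenever it is left, irrationality gives $|\xi|\ge a_0$ for some $a_0=a_0(\omega,L)>0$. Hence $\bE\xi^+=\bE\xi^-\ge a_0/(2L)$, and each of the events $\{\xi\ge a_0\}$ and $\{\xi\le-a_0\}$ has probability at least $a_0/(4L^2)$. Thus Proposition~\ref{prop:lottery} applies with $a$ depending only on $\omega$ and $L$.
\end{rem}

\subsection{The worst-case error}

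\begin{thm}\label{thm:direct}
In the class \textup{(H0)--(H3)}, for all $C>0$ and $0\le\epsilon\le1$,
\[
 E_\epsilon(h,C)\asymp h^{1/2}+\min\Bigl\{1,\frac{h^2}{C},\sqrt{\frac h\epsilon}\Bigr\}.
\]
\end{thm}

\begin{proof}
For the lower bound, take \eqref{eq:lottery} with $\omega=1/2$. The impulse $z=(h,0,\ldots,0)$ lands at the midpoint of a cell edge, so $\xi=\pm1/2$ with equal probability. Thus \eqref{eq:xi} holds with $a=1/2$. If $r\ge h$, combine Proposition~\ref{prop:lottery} with Lemma~\ref{lem:base}. If $r<h$, that lemma alone suffices.

By Lemma~\ref{lem:num}(i), it remains to bound $v-u_C$ from above. We always have $v-u_C\le4$, which also covers the case $\eta>1$ in each of the next two estimates. Note that adding $c\eta(2-t^n)$ to $\phi^n$ lowers $R^n\phi$ by $c\eta$, raises $\phi^N$ by $c\eta$, and leaves $\cM_h\phi^n-\phi^n$ unchanged.

Let $\epsilon>0$ and $\eta\coloneqq\sqrt{h/\epsilon}$. The function $\phi$ of Lemma~\ref{lem:exact} satisfies
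\[
 R^n\phi+\frac{(\cM_h\phi^n-\phi^n)^+}{\epsilon h}\lesssim\eta+\frac{h}{\epsilon\eta}=2\eta.
\]
For a large constant $c$, the function $\phi^n+c\eta(2-t^n)$ is therefore a supersolution that is nonnegative at $n=N$. Hence $v-u_C\lesssim\sqrt{h/\epsilon}$.

Next, let $\eta\coloneqq\max\{\sqrt h,c_0h^2/C\}$ and $\Delta\coloneqq c_0h^2/\eta$, so that $\Delta\le\min\{C,c_0h^{3/2}\}$. Apply Lemma~\ref{lem:exact} with fixed cost $C-\Delta$. For the operator $\cM_h$ with cost $C$, the resulting function satisfies $\cM_h\phi^n\le\phi^n$. Thus $\phi^n+c\eta(2-t^n)$ is a supersolution for every $\epsilon\ge0$. By Corollary~\ref{cor:sens},
\[
 v\le u_{C-\Delta}+O(\eta)\le u_C+O(\eta+\Delta^{1/3})\le u_C+O(h^{1/2}+h^2/C).\qedhere
\]
\end{proof}

\begin{cor}
We have $\sup_{C>0}E_\epsilon(h,C)\asymp\min\{1,\sqrt{h/\epsilon}\}$. In particular, for $\epsilon=\epsilon(h)\le1$, scheme \eqref{eq:pen} converges uniformly over the data and $C$ if and only if $\epsilon/h\to\infty$. Its uniform error is $O(h^{1/2})$ if and only if $\epsilon$ is bounded away from zero.
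\end{cor}

The failure of uniform convergence needs neither kinks nor degeneracy:

\begin{example}[A smooth, uniformly parabolic problem]
In \eqref{eq:lottery} with $\omega=1/2$, take instead $p=-\cos(2\pi y)$ and $\sigma=0.3\,I$. Impulses are still useless, and
\[
 u_C(0,0)=-\int_0^1e^{-0.225\pi^2s}\,ds<-0.4.
\]
Let $\epsilon=Dh$. We have $\hat\cL_hp=-\beta p$ for some $\beta\ge0$. Put $\beta'\coloneqq(1-\cos\pi h)/(Dh^2)\ge2/D$, and define $a_n$ by $a_N=0$ and $(1+h\beta+h\beta')a_n=a_{n+1}+h$. By induction, $0\le a_n\le D/2$.

With the impulse $z=(h,0,\ldots,0)$ in place of the supremum in $\cM_h$, the function $a_np-(1-t^n)C/(Dh^2)$ makes the second argument of \eqref{eq:pen} vanish. It is therefore a subsolution, and
\[
 v^0(0)\ge-\frac D2-\frac{C}{Dh^2}.
\]
By Lemma~\ref{lem:comp}(ii), the direct control solution obeys the same bound. For $D=10^{-2}$ and $C\le h^2/1000$, both schemes return at least $-0.105$, however small $h$ is.
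\end{example}

\begin{rem}[Two safeguards]\label{rem:safe}
Running \eqref{eq:pen} with $C+h^{3/2}$ in place of $C$ approximates $u_C$ to within $O(h^{1/2})$ for all $C>0$ and $0\le\epsilon\le1$. This follows from Theorem~\ref{thm:direct} and Corollary~\ref{cor:sens}.

Proportional costs have a similar effect. If every $\lambda_j\ge\lambda_0$, where $0<\lambda_0\le1$, the error is $O(\eta)$ with $\eta\coloneqq\sqrt{h/\lambda_0}$. To see this, put $\alpha\coloneqq c_0\eta$. We may assume $\eta,\alpha\le1$. Replace the function of Lemma~\ref{lem:exact} by $(1-\alpha)\phi^n+2\alpha(1-t^n)$. Then $R^n\phi\lesssim\eta$ still holds, and a nonzero impulse gains at most $c_0h^2/\eta-\alpha\lambda_0h=0$. Conclude as in the proof of the theorem. This is consistent with the agreement of schemes (i) and (ii) in \cite{AF}, where every experiment has a proportional cost.
\end{rem}

\section{The semi-Lagrangian scheme}\label{sec:sl}

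\subsection{A tracking problem}

Consider a Brownian motion that is to be kept near the integers, with no stochastic control:
\begin{equation}\label{eq:track}
 \sigma=I,\qquad p=-\|x_1\|,\qquad Gz=(z_1-z_2,0),\qquad\mu=0,\quad q=0,\quad\lambda=0.
\end{equation}
Let $L(C)\coloneqq-u_C(0,0)$ be its optimal cost. This problem shows that Corollary~\ref{cor:sens} is sharp.

\begin{lem}\label{lem:track}
There is a constant $\Lambda>1$ such that $L(C+\Delta)-L(C)\gtrsim\Delta(C+\Delta)^{-2/3}$ whenever $C,\Delta>0$ and $C+\Delta\le1/\Lambda$.
\end{lem}

\begin{proof}
Only the first coordinate matters, and we omit its index. We first show that $L(C)\asymp C^{1/3}$ for $C\le1$. Put $\ell\coloneqq C^{2/3}$. Returning to the origin every $\ell$ units of time costs at most $C/\ell+\sqrt\ell=2C^{1/3}$.

For the converse, take $\lfloor1/\ell\rfloor$ disjoint time intervals of length $\ell$. Call an interval \emph{bad} if
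\[
 \sqrt\ell/4\le\fW_{s+\ell/2}-\fW_s\le\sqrt\ell/2
\]
for all $s$ in its first half. This event has positive probability, which by scaling does not depend on $\ell$. If a bad interval contains an impulse, it costs at least $C$. Otherwise $\|X_s\|+\|X_{s+\ell/2}\|\ge\sqrt\ell/4$ throughout its first half, and it costs at least $\ell^{3/2}/8=C/8$. Hence $L(C)\gtrsim C/\ell=C^{1/3}$.

We can now fix $\Lambda$ so large that $L(\Lambda C')-L(C')\ge C'^{1/3}$ for all $0<C'\le1/\Lambda$. The function $L$ is concave. With $C'\coloneqq C+\Delta$,
\[
 \frac{L(C')-L(C)}{\Delta}\ge\frac{L(\Lambda C')-L(C')}{(\Lambda-1)C'}\gtrsim C'^{-2/3}.\qedhere
\]
\end{proof}

\subsection{The worst-case error}

\begin{thm}\label{thm:sl}
In the class \textup{(H0)--(H3)}, for all $C>0$,
\[
 E_{\mathrm{SL}}(h,C)\asymp h^{1/2}+\frac{h}{(C+h)^{2/3}}.
\]
In particular, $\sup_{C>0}E_{\mathrm{SL}}(h,C)\asymp h^{1/3}$.
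\end{thm}

\begin{proof}
Take $\phi$ from Lemma~\ref{lem:exact} with $\eta=\sqrt h$. By (H3), $\cG_h\phi^{n+1}\ge\phi^{n+1}$, so
\[
 \cM_h\phi^{n+1}\le\cG_h\phi^{n+1}+c_0h^{3/2}.
\]
For a large constant $c$, the function $\phi^n+c\sqrt h\,(2-t^n)$ is therefore a supersolution of \eqref{eq:sl} that is nonnegative at $n=N$. Together with Lemma~\ref{lem:num}(ii), this gives
\begin{equation}\label{eq:sandwich}
 u_{C+c_1h}-O(\sqrt h)\le v\le u_C+O(\sqrt h).
\end{equation}
The upper bound now follows from Corollary~\ref{cor:sens}.

For the lower bound, add to \eqref{eq:track} a control $w\in\{0,1\}$ with $q(w)=w$. The exact value at the origin becomes $1-L(C)$. In the scheme, $\cG_hv=v+h$, and hence
\[
 \max(\cG_hv,\cM_hv)=h+\max(v,\cM_hv-h).
\]
It follows that $v^n-(1-t^n)$ solves \eqref{eq:sl} for the data \eqref{eq:track} with fixed cost $C+h$. Applying the right-hand inequality of \eqref{eq:sandwich} to those data gives $v^0(0)\le1-L(C+h)+O(\sqrt h)$. By Lemma~\ref{lem:base},
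\[
 L(C+h)-L(C)\le E_{\mathrm{SL}}(h,C)+O(\sqrt h)\lesssim E_{\mathrm{SL}}(h,C).
\]
If $C+h\le1/\Lambda$, Lemmas~\ref{lem:track} and~\ref{lem:base} finish the proof. Otherwise $h(C+h)^{-2/3}\lesssim h$, and Lemma~\ref{lem:base} suffices.
\end{proof}

\begin{rem}[Other splittings]
The scheme of \cite{AF} lets the user decide which parts of the drift and reward count as controlled. In the example above, moving a constant from $q$ to $p$ would remove the extra cost. No choice of constants works for all terminal payoffs, as we now show.

Add to \eqref{eq:track} a drift $w\in\{-1,0,1\}$ in $x_2$ and the terminal payoff $\beta x_2$. Treat an arbitrary constant drift $\hat\mu$ in $x_2$ and an arbitrary constant reward $\hat q$ as uncontrolled, so that the controlled parts are $w-\hat\mu$ and $-\hat q$. The exact solution is that of \eqref{eq:track} plus $\beta x_2+|\beta|(1-t)$. Differences and interpolation are exact on affine functions. After the same term is subtracted, the scheme reduces to \eqref{eq:sl} for \eqref{eq:track} with fixed cost
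\[
 C+hH_\beta,\qquad H_\beta\coloneqq|\beta|-\hat\mu\beta-\hat q.
\]
Since $H_1+H_{-1}-2H_0=2$, some $\beta\in\{-1,0,1\}$ has $|H_\beta|\ge1/2$. Let $C\le h/4$. If $H_\beta\ge1/2$, the error is at least $L(C+h/2)-L(C)-O(\sqrt h)\gtrsim h^{1/3}$. If $H_\beta\le-1/2$, the maximum in \eqref{eq:sl} exceeds its value for cost $C$ by at least $h/4$ at every step. The error is then at least $1/4-O(h^{1/3})$.
\end{rem}

\section{Optimal consumption}\label{sec:cons}

We now take the problem on which \cite{AF} observes sublinear convergence. In this section and Appendix~\ref{app:cons}, the symbols $\mu$, $\xi$, $r$, and $\lambda$ are scalars, as in \cite[\S6.2]{AF}.

An investor holds $S\ge0$ in a stock and $B\ge0$ in a bank account, and consumes at rate $0\le w\le w_{\max}$. Between impulses,
\[
 dS=\mu S\,dt+\xi S\,d\fW,\qquad dB=(rB-w)\,dt.
\]
An impulse $z\in\mathbb R$ changes $(S,B)$ by $\Gamma(z)\coloneqq(z,-z-\lambda|z|-C)$. The value is
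\[
 u(0,s,b)\coloneqq\sup\bE\Bigl[\int_0^Te^{-\rho t}\frac{w_t^\gamma}{\gamma}\,dt+e^{-\rho T}\frac{\bigl((B_T+(1-\lambda)S_T-C)^+\bigr)^\gamma}{\gamma}\Bigr].
\]
We assume $0<\gamma<1$, $0\le\lambda<1$, $r,\rho\ge0$, and
\begin{equation}\label{eq:merton}
 \kappa\coloneqq\mu-r-(1-\gamma)\xi^2>0.
\end{equation}
That is, the Merton ratio $(\mu-r)/((1-\gamma)\xi^2)$ exceeds one.

\subsection{The scheme}

Let $\Delta t\coloneqq T/N$. Take any grid on $[0,s_{\max}]\times[0,b_{\max}]$ that is uniform in each direction. Discretize $\hat\cL\coloneqq\frac12\xi^2s^2\partial_s^2+\mu s\partial_s+rb\partial_b$ by three-point and upwind differences. As in \cite{AF}, derivatives in $s$ are dropped at $s_{\max}$, and the derivative in $b$ is dropped at $b_{\max}$. Starting from the terminal payoff, the scheme is
\begin{multline}\label{eq:cons}
 (1+\rho\Delta t)v^n-\Delta t\,\hat\cL_hv^n\\
 =\max\Bigl(\max_w\Bigl\{v^{n+1}\ip{(s,b-w\Delta t)}+\frac{w^\gamma}{\gamma}\Delta t\Bigr\},\ \max_zv^{n+1}\ip{(s,b)+\Gamma(z)}\Bigr).
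\end{multline}
The maxima run over any finite sets of controls that keep the state in the domain, with $w=0$ included. The matrix on the left is a strictly diagonally dominant M-matrix, so supersolutions dominate $v$.

\subsection{A lower bound on the error}

Define
\[
 Q(\chi)\coloneqq\mu\chi+r(1-\chi)-\tfrac12(1-\gamma)\xi^2\chi^2,\qquad
 \nu\coloneqq\frac{\rho-\gamma Q(1)}{1-\gamma}.
\]
Let $A>0$ solve $A'=\nu A-1$ on $[0,T]$ with $A(T)=1$. Fix $s_0>0$ and put
\[
 V\coloneqq A(0)^{1-\gamma}\bigl((1-\lambda)s_0\bigr)^\gamma/\gamma.
\]
Constants may now depend on $s_0,T,\gamma,\lambda,r,\rho,\mu,\xi$. They do not depend on $C$, $w_{\max}$, or the discretization.

\begin{lem}\label{lem:value}
$u(0,s_0,0)\ge V-O(\sqrt C+1/w_{\max})$.
\end{lem}

The proof, in Appendix~\ref{app:cons}, sells stock at regular intervals, as in Baumol's model of cash management \cite{Bau}. The scheme cannot do as well: frequent sales forfeit consumption, while infrequent sales leave cash idle.

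\begin{thm}\label{thm:cons}
Suppose \eqref{eq:merton}. There are constants $c,c'>0$ such that, for all sufficiently small $\Delta t$, all $C,w_{\max}>0$, and every grid as above with $(s_0,0)$ as a node,
\[
 u(0,s_0,0)-v^0(s_0,0)\ge c\sqrt{\Delta t}-c'\bigl(\sqrt C+1/w_{\max}\bigr).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:value}, it suffices to show that $v^0(s_0,0)\le V-c\sqrt{\Delta t}$. We construct a supersolution.

Let $\alpha\coloneqq\sqrt{\Delta t}\le1$ and $\gamma'\coloneqq\gamma/(1-\gamma)$. For $0<c_2\le1/2$, define
\begin{equation}\label{eq:An}
 A_N\coloneqq1,\qquad(1+\nu\Delta t)A_n=A_{n+1}+(1-c_2\alpha)\Delta t.
\end{equation}
For small $\Delta t$, all $A_n$ lie in an interval $[\underline A,\overline A]\subset(0,\infty)$ independent of $c_2$ and $\Delta t$. We may thus set
\[
 \beta_0\coloneqq\frac{1}{4\gamma'\overline A},\qquad\beta\coloneqq\beta_0\Delta t,\qquad
 c_2\coloneqq\min\Bigl\{\frac12,\frac{\gamma'}{2},\gamma'\kappa\beta_0\underline A\Bigr\}.
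\]
With $y\coloneqq(1-\lambda)s+b$, let
\[
 Y\coloneqq\min\{y+\alpha b,\ (1+\beta)y\},\qquad\Phi^n\coloneqq A_n^{1-\gamma}Y^\gamma/\gamma.
\]
Since $Y\ge y$, the function $\Phi^N$ dominates the terminal payoff. Each $\Phi^n$ is concave, so it dominates its interpolant.

We check the supersolution inequality. At the origin both sides of \eqref{eq:cons} vanish. Fix any other node. Let $Y_*$ be a linear function attaining the minimum in $Y$ there, let $k\in\{1+\alpha,1+\beta\}$ be its coefficient of $b$, and let $\chi\coloneqq1-kb/Y\in[0,1]$.

\emph{The left-hand side.} At this node,
\[
 \hat\cL_hY^\gamma\le\hat\cL_hY_*^\gamma\le\hat\cL Y_*^\gamma=\gamma Q(\chi)Y^\gamma.
\]
The first inequality holds because $Y\le Y_*$, with equality at the node. For the second, forward differences of a concave function underestimate its derivative. The second difference underestimates $\partial_s^2Y_*^\gamma$ by Jensen's inequality, since that derivative is concave in $s$. The terms dropped at $s_{\max}$ and $b_{\max}$ are $\gamma Y^\gamma$ times $\mu\chi-\frac12(1-\gamma)\xi^2\chi^2$ and $r(1-\chi)$, both of which are nonnegative.

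Concavity of $Q$ gives $Q(\chi)\le Q(1)-\kappa(1-\chi)$. Using $1+(1-\gamma)x\ge(1+x)^{1-\gamma}$, we find that the left-hand side of \eqref{eq:cons}, evaluated at $\Phi$, is at least
\begin{equation}\label{eq:lhs}
 \bigl\{A_n\bigl(1+\nu\Delta t+\gamma'\kappa(1-\chi)\Delta t\bigr)\bigr\}^{1-\gamma}\,Y^\gamma/\gamma.
\end{equation}

\emph{The right-hand side.} Consuming at rate $w$ lowers $Y_*$ by $kw\Delta t$. By H\"older's inequality,
\[
 A_{n+1}^{1-\gamma}(Y-kw\Delta t)^\gamma+w^\gamma\Delta t\le\bigl(A_{n+1}+k^{-\gamma'}\Delta t\bigr)^{1-\gamma}Y^\gamma.
\]
An impulse does not increase $y$, so it multiplies $Y$ by at most $1+\beta$. The choice of $\beta_0$ gives $A_{n+1}(1+\beta)^{\gamma'}\le A_{n+1}+\Delta t/2$ for small $\Delta t$. Hence the right-hand side of \eqref{eq:cons} is at most
\begin{equation}\label{eq:rhs}
 \bigl\{A_{n+1}+\max(k^{-\gamma'},1/2)\Delta t\bigr\}^{1-\gamma}\,Y^\gamma/\gamma.
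\end{equation}

\emph{Comparison.} By \eqref{eq:An}, the quantity \eqref{eq:lhs} is at least \eqref{eq:rhs} provided that
\[
 1-c_2\alpha+\gamma'\kappa A_n(1-\chi)\ge\max(k^{-\gamma'},1/2).
\]
If $Y_*=y+\alpha b$, this follows from $(1+\alpha)^{-\gamma'}\le1-\gamma'\alpha/2$, which holds for small $\alpha$. If $Y_*=(1+\beta)y$, then $1-\chi=b/y\ge\beta/\alpha=\beta_0\alpha$, and the left-hand side is at least $1$. Thus $v\le\Phi$.

Finally, \eqref{eq:An} is the implicit Euler method for $A$ with the source term reduced by $c_2\alpha$. Therefore
\[
 A_0=A(0)+O(\Delta t)-c_2\alpha\sum_{j=1}^N\frac{\Delta t}{(1+\nu\Delta t)^j},
\]
and the sum is bounded below by a positive constant. Since $Y=y$ when $b=0$, we obtain $\Phi^0(s_0,0)\le V-c\sqrt{\Delta t}$.
\end{proof}

\begin{rem}
The experiment in \cite{AF} has $\mu-r=0.04$ and $(1-\gamma)\xi^2=0.063$, so it does not satisfy \eqref{eq:merton}. It would with a volatility of $23\%$ instead of $30\%$. Theorem~\ref{thm:cons} shows that the model and its splitting can produce a sublinear error. We expect, but have not proven, that the same mechanism accounts for the reported table.
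\end{rem}

\section{Concluding remarks}

On the class (H0)--(H3), the three schemes have the same worst-case order $1/2$ for each fixed $C$. They separate as $C$ decreases. The semi-Lagrangian scheme keeps this order exactly when $C\gtrsim h^{3/4}$, and the direct control scheme exactly when $C\gtrsim h^{3/2}$. The penalized scheme with fixed $\epsilon\in(0,1]$ keeps it for all $C$.

This supports the preference of \cite{AF} for the penalized scheme on grounds of accuracy, independently of policy iteration. The advantage is lost when $\epsilon$ is proportional to the timestep. If both fixed and proportional costs may be small, we recommend holding $\epsilon$ fixed under refinement.

We have not proven upper bounds for state-dependent coefficients or nonzero terminal payoffs. The worst-case errors in those larger classes are at least as large as the ones found here.

\appendix

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

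For \eqref{eq:sl}, existence, uniqueness, and (i) follow because $(I-h\hat\cL_h)^{-1}$ is a stochastic kernel and $\cG_h,\cM_h$ preserve order.

For \eqref{eq:pen}, we use the standard strict supersolution argument. Fix a bounded $v^{n+1}$, and let $F(v^n)$ be the left-hand side. The map $F$ is convex, is nondecreasing in $v^{n+1}$, and satisfies $F(v+e)\le F(v)$ for constants $e\ge0$. For small $\delta>0$, the map $v\mapsto v+\delta F(v)$ preserves order. A large constant $M$ satisfies $F(M)\le-C$ and $F(-M)\ge0$. Tarski's fixed point theorem then gives a solution between $-M$ and $M$.

Suppose $F(v)\ge0\ge F(v')$. For $0<\alpha<1$, the function $v''\coloneqq(1-\alpha)v'+\alpha M$ satisfies $F(v'')\le-\alpha C$. With $e\coloneqq\sup(v-v'')^+$,
\[
 v\le v+\delta F(v)\le v''+e+\delta F(v''+e)\le v''+e-\delta\alpha C.
\]
This forces $e=0$. Letting $\alpha\to0$ gives $v\le v'$. Induction on $n$ yields (i) and uniqueness.

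A solution has $R^nv\le0$, so it is a supersolution for every larger $\epsilon$. This proves (ii).

In each scheme, the map $v^{n+1}\mapsto v^n$ preserves order and commutes with adding constants, so it is nonexpansive in the supremum norm. Comparison with constants gives $|v^{N-1}|\le2h$, and hence $|v^n-v^{n+1}|\le2h$ for all $n$. Comparison with $v^n\pm(1-t^n)e$ gives the rest of (iii).\qed

\section{Proof of Lemma~\ref{lem:value}}\label{app:cons}

Since $u\ge0$, we may assume that $C$ is small. Choose $\ell=T/J$ with $J$ an integer and $\ell\asymp\sqrt C$, and let $t_j\coloneqq j\ell$. Put $y_0\coloneqq(1-\lambda)s_0$ and
\[
 x_j\coloneqq\frac{y_j}{A(t_j)},\qquad
 y_{j+1}\coloneqq(y_j-\ell x_j)\exp\bigl((\mu-\xi^2/2)\ell+\xi(\fW_{t_{j+1}}-\fW_{t_j})\bigr).
\]
At time $t_j<T$, sell stock worth $\ell x_j/(1-\lambda)$ if $\ell x_j>C$. Then consume at rate $\min\{(x_j-C/\ell)^+,w_{\max}\}$ until $t_{j+1}$. The bank account stays nonnegative and $(1-\lambda)S_{t_j-}\ge y_j$, so this control is admissible.

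For $x,a>0$,
\[
 \min\{(x-a)^+,w_{\max}\}^\gamma\ge x^\gamma-ax^{\gamma-1}-x^{\gamma+1}/w_{\max}.
\]
The lognormal moments $\bE y_j^{\gamma\pm1}$ are bounded uniformly in $j$ and $\ell$. Applying the inequality to the consumption rates and to the terminal wealth gives
\[
 \gamma u(0,s_0,0)\ge\sum_{j<J}\ell e^{-\rho t_{j+1}}\bE x_j^\gamma+e^{-\rho T}\bE y_J^\gamma-O(C/\ell+1/w_{\max}).
\]
Let $P(t)\coloneqq\exp\bigl(-(1-\gamma)\nu t-\gamma\int_0^tA(t')^{-1}dt'\bigr)$. Then
\[
 e^{-\rho t_j}\bE y_j^\gamma=y_0^\gamma e^{-(1-\gamma)\nu t_j}\prod_{i<j}\Bigl(1-\frac{\ell}{A(t_i)}\Bigr)^\gamma=y_0^\gamma P(t_j)+O(\ell).
\]
Moreover, $(A^{1-\gamma}P)'=-A^{-\gamma}P$. The sum and the terminal term above therefore add up to
\[
 y_0^\gamma\Bigl(\int_0^TA^{-\gamma}P\,dt+P(T)\Bigr)+O(\ell)=y_0^\gamma A(0)^{1-\gamma}+O(\ell)=\gamma V+O(\ell).
\]
Since $\ell\asymp\sqrt C$, the lemma follows.\qed

\begin{thebibliography}{99}

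\bibitem{ABL} P. Azimzadeh, E. Bayraktar, and G. Labahn. Convergence of implicit schemes for Hamilton-Jacobi-Bellman quasi-variational inequalities. \emph{SIAM J. Control Optim.}, 56, 2018. arXiv:1705.02922.

\bibitem{AF} P. Azimzadeh and P. A. Forsyth. Weakly chained matrices, policy iteration, and impulse control. \emph{SIAM J. Numer. Anal.}, 54(3):1341--1364, 2016. arXiv:1510.03928.

\bibitem{BJ} G. Barles and E. R. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton-Jacobi-Bellman equations. \emph{Math. Comp.}, 76, 2007. arXiv:math/0601636.

\bibitem{Bau} W. J. Baumol. The transactions demand for cash: an inventory theoretic approach. \emph{Quart. J. Econ.}, 66, 1952.

\bibitem{BMZ} J. F. Bonnans, S. Maroso, and H. Zidani. Error estimates for a stochastic impulse control problem. \emph{Appl. Math. Optim.}, 55, 2007.

\bibitem{CF} Z. Chen and P. A. Forsyth. A numerical scheme for the impulse control formulation for pricing variable annuities with a guaranteed minimum withdrawal benefit (GMWB). \emph{Numer. Math.}, 109, 2008.

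\bibitem{DJ} K. Debrabant and E. R. Jakobsen. Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. \emph{Math. Comp.}, 82, 2013.

\bibitem{DW} P. Dupuis and H. Wang. Optimal stopping with random intervention times. \emph{Adv. in Appl. Probab.}, 34, 2002.

\bibitem{Kry} N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations. \emph{St. Petersburg Math. J.}, 9, 1998.

\bibitem{Oks} B. {\O}ksendal. Stochastic control problems where small intervention costs have big effects. \emph{Appl. Math. Optim.}, 40, 1999.

\bibitem{RF} C. Reisinger and P. A. Forsyth. Piecewise constant policy approximations to Hamilton-Jacobi-Bellman equations. \emph{Appl. Numer. Math.}, 103, 2016. arXiv:1503.05864.

\bibitem{RZ19} C. Reisinger and Y. Zhang. A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates. \emph{SIAM J. Numer. Anal.}, 57, 2019. arXiv:1808.04747.

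\bibitem{RZ20} C. Reisinger and Y. Zhang. Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems. \emph{SIAM J. Control Optim.}, 58, 2020. arXiv:1901.07841.

\bibitem{Wol} R. W. Wolff. Poisson arrivals see time averages. \emph{Oper. Res.}, 30, 1982.

\end{thebibliography}

\end{document}
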